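# Hierarchical Graph Partitioning, One Level at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communicating tasks on a parallel machine should be placed close together without overloading any processor. *Hierarchical graph partitioning* models this problem. The vertices of a weighted $n$-vertex graph are assigned to the unit-capacity leaves of a level-regular tree of height $h$, and an edge costs more when its ends are further apart in the tree. For feasible instances and constant $h$, Hajiaghayi, Johnson, Khani and Saha achieved cost $O(\log n)$ times the optimum with capacities exceeded by a factor $(1+\epsilon)(1+h)$.

We give a short, self-contained proof of their theorem. We partition the graph for each level independently, make the partitions nested by a doubling rule, and pack the parts greedily. The algorithm is deterministic and polynomial for every $h$, and its only subroutine is linear programming. Its cost ratio is $O((1+\min\{h,1/\epsilon\})\log n)$, and $\epsilon=0$ is allowed. A variant that uses Räcke's decomposition trees has violation $1+h$ and ratio $O(\log n)$ with an absolute constant.

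**Categories and Subject Descriptors:** G.2.2 [Mathematics of Computing]: Graph Theory, Graph algorithms

**General Terms:** Theory; Algorithms

**Keywords:** Approximation algorithms; graph partitioning; spreading metrics

## 1. INTRODUCTION

The cores of a modern machine are grouped into sockets, servers and racks. Two tasks communicate cheaply when they share a small group, but each core can carry only a limited load. Hajiaghayi, Johnson, Khani and Saha [9] formalized the resulting placement question as the *hierarchical graph partitioning* (HGP) problem.

An instance has a graph $G=(V,E)$ on $n$ vertices, with demands $d(v)>0$ and edge weights $w(uv)\ge 0$. It also has a rooted tree $H$ of height $h\ge1$. The root is at Level-$(0)$, all leaves are at Level-$(h)$, and each Level-$(j)$ node with $j<h$ has $\mathrm{DEG}^{(j)}$ children. The levels carry cost multipliers $cm(0)\ge\dots\ge cm(h)\ge0$.

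An *assignment* $p$ maps $V$ to the leaves of $H$. The *load* of a leaf is the total demand mapped to it, and $p$ is *feasible* if all loads are at most 1. Let $\mathrm{LCA}(a,b)$ be the level of the lowest common ancestor of leaves $a$ and $b$. We seek a feasible assignment minimizing

$$c(p)=\sum_{uv\in E} w(uv)\cdot cm\big(\mathrm{LCA}(p(u),p(v))\big). \tag{1}$$

Throughout, the input numbers are rational and a feasible assignment is assumed to exist.

### 1.1 Related Works

The case $h=1$ contains $k$-balanced partitioning, which has no finite approximation ratio without capacity violation unless P = NP [1]. With violation 2, Even, Naor, Rao and Schieber [5] obtained ratio $O(\log n)$, and Krauthgamer, Naor and Schwartz [10] obtained $O(\sqrt{\log n\log k})$. Feldmann and Foschini [7] obtained $O(\log n)$ with violation $1+\epsilon$.

The proof for HGP in [9] passes to Räcke's decomposition trees [13]. It establishes a structure theorem for relaxed solutions on a tree, and runs a dynamic program whose states track all $h$ levels together. The running time is exponential in $h$. We keep two ideas from [9]: writing the cost as a sum over levels, and ignoring the number of parts until a final packing step.

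The closest later work is by Räcke and Stotz [14]. They use spreading metrics to obtain an algorithm that is polynomial for arbitrary heights, with stated guarantee $(O(\log n),(1+\epsilon)h)$. Thus neither spreading metrics for HGP nor polynomial dependence on $h$ is new here. We prove the violation bound of [9] and do not claim the smaller one stated in [14].

Our individual tools are classical. Theorem 4 and its relaxation are due to Even et al. [5], up to the form of the bound. Our proof of it is a deterministic version of the rounding of Calinescu, Karloff and Rabani [3], with the harmonic-sum analysis also used in [6]. We express it through the Jaccard distance, as in min-wise hashing [2]. Level-by-level lower bounds appear in hierarchical clustering [4], doubling is standard in incremental approximation [11], and the packing rule is Graham's [8].

### 1.2 Results and Techniques

**Definition 1.** An algorithm is an *$(\alpha,\beta)$-bicriteria approximation* if it returns an assignment with all loads at most $\beta$ and cost at most $\alpha$ times the minimum cost of a feasible assignment.

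Our main result is stated with the convention $1/0=\infty$.

**Theorem 1.** *For every height $h$ and every rational $\epsilon\ge0$, HGP has a deterministic $(\alpha,(1+\epsilon)(1+h))$-bicriteria approximation algorithm with*

$$\alpha=4\,\big(1+\min\{h,1/\epsilon\}\big)(1+\ln n).$$

*Its running time is polynomial in the size of the input, including $h$ and $\epsilon$.*

For constant $h$, the choice $\epsilon=0$ gives an $(O(\log n),1+h)$-bicriteria approximation. This implies the main theorem of [9] for all real $\epsilon>0$ at once. For constant $\epsilon>0$, the ratio is $O(\log n)$ uniformly in $h$.

The simplification is that the levels never have to be optimized together. Section 3 shows that any $h$ unrelated partitions with small enough parts can be turned into an assignment, losing a factor of 4 in each cut. Section 4 finds one such partition by a double count, without reference to the hierarchy. The proof has no tree embedding, dynamic program or demand rounding. It also has no program coupling the levels and no region growing with a volume bound to carry between levels. The algorithm never reads $cm$, so one assignment serves all choices of multipliers.

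In the proof of [9], the constant in $O(\log n)$ depends on neither $h$ nor $\epsilon$. Our reduction recovers this as well, if we cite Räcke's theorem as [9] does.

**Theorem 2.** *HGP has a deterministic $(O(\log n),1+h)$-bicriteria approximation algorithm that is polynomial for arbitrary $h$. The hidden constant is absolute.*

Theorem 2 is proved in Section 5, which is not needed for Theorem 1.

## 2. PRELIMINARY

We write $d(S)$ for the total demand of $S\subseteq V$. Let $\mathrm{CP}^{(j)}$ be the number of leaves below a Level-$(j)$ node. Then $\mathrm{CP}^{(h)}=1$ and $\mathrm{CP}^{(j-1)}=\mathrm{DEG}^{(j-1)}\mathrm{CP}^{(j)}$. Feasibility gives $d(v)\le1$ for all $v$, and $d(V)\le \mathrm{CP}^{(0)}$.

For a partition $\Pi$ of $V$, let $\mathrm{cut}(\Pi)$ be the total weight of the edges joining different parts. We call $\Pi$ *$C$-bounded* if every part has demand at most $C$. The number of parts is unrestricted. For $C\ge1$, let $\mathrm{opt}(C)$ be the minimum cut of a $C$-bounded partition. We call the problem of finding such a partition *flat*.

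Given an assignment $p$, let $P_j(p)$ be the partition that groups the vertices $v$ by the Level-$(j)$ ancestor of $p(v)$.

**Lemma 1.** *Let $\alpha\ge1$. If $\mathrm{cut}(P_j(p))\le\alpha\cdot\mathrm{opt}(\mathrm{CP}^{(j)})$ for $j=1,\dots,h$, then $c(p)\le\alpha\, c(p^*)$ for every feasible $p^*$.*

PROOF. An edge $uv$ is cut by $P_j(p)$ exactly when $j>\mathrm{LCA}(p(u),p(v))$. Hence every assignment satisfies

$$c(p)=cm(h)\,w(E)+\sum_{j=1}^h\big(cm(j-1)-cm(j)\big)\,\mathrm{cut}(P_j(p)).$$

The partition $P_j(p^*)$ is $\mathrm{CP}^{(j)}$-bounded, so its cut is at least $\mathrm{opt}(\mathrm{CP}^{(j)})$. All coefficients are nonnegative, so we can compare the two costs term by term. □

## 3. HGP FROM FLAT PARTITIONS

This section proves the following reduction.

**Theorem 3.** *Let $\gamma\ge1$ and $\lambda=\gamma(1+1/h)$. Suppose we are given a $\lambda\mathrm{CP}^{(j)}$-bounded partition $\Pi_j$ for each $j=1,\dots,h$. In polynomial time we can find an assignment $p$ with all loads at most $\gamma(1+h)$ and with $\mathrm{cut}(P_j(p))\le4\,\mathrm{cut}(\Pi_j)$ for every $j$.*

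We first make the partitions nested, and then hand their parts down the tree. To nest them, we discard a coarse partition whenever a finer one costs less than twice as much.

**Lemma 2.** *From $\Pi_1,\dots,\Pi_h$ we can compute partitions $Q_1,\dots,Q_h$, each refining the previous one, such that $Q_j$ is $\lambda\mathrm{CP}^{(j)}$-bounded and $\mathrm{cut}(Q_j)\le4\,\mathrm{cut}(\Pi_j)$.*

PROOF. Put $R_h=\Pi_h$. For $j=h-1,\dots,1$, put

$$R_j=\begin{cases}\Pi_j&\text{if }\mathrm{cut}(\Pi_j)\le\frac12\mathrm{cut}(R_{j+1}),\\ R_{j+1}&\text{otherwise.}\end{cases}$$

In both cases $\mathrm{cut}(R_j)\le2\,\mathrm{cut}(\Pi_j)$. Also $R_j=\Pi_i$ for some $i\ge j$, so $R_j$ is $\lambda\mathrm{CP}^{(j)}$-bounded.

Let $Q_j$ be the common refinement of $R_1,\dots,R_j$. It is bounded as required, and it cuts an edge only if one of $R_1,\dots,R_j$ does. In the sequence $R_j,R_{j-1},\dots,R_1$, each term either repeats its predecessor or has at most half its cut. Summing over the distinct terms gives $\mathrm{cut}(Q_j)\le2\,\mathrm{cut}(R_j)\le4\,\mathrm{cut}(\Pi_j)$. □

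The next lemma lets items be slightly larger than 1 at no extra loss. This is why we can take $\epsilon=0$.

**Lemma 3.** *Let $L$ and $D$ be positive integers. Items with sizes in $(0,1+1/L]$ and total size at most $LD$ can be placed in $D$ bins so that every load is at most $L+1$.*

PROOF. Take the items from largest to smallest, and put each in a least loaded bin. That bin has load less than $L$ beforehand. If the item has size at most 1, the new load is less than $L+1$. Otherwise all earlier items are larger than 1, so the bin held fewer than $L$ items. It now holds at most $L$ items, of total size at most $L(1+1/L)=L+1$. □

PROOF OF THEOREM 3. Apply Lemma 2 and put $Q_0=\{V\}$. Working down from the root, we distribute $V$ among the nodes of each level so that

> every Level-$(j)$ node receives a union of parts of $Q_j$, of total demand at most $\gamma(j+1)\mathrm{CP}^{(j)}$.

The root receives $V$. Now let $j\ge1$ and consider a Level-$(j-1)$ node. Its set is a union of parts of $Q_{j-1}$, and therefore of parts of $Q_j$. Measure demand in units of $\gamma\mathrm{CP}^{(j)}$. These parts have size at most $1+1/h\le1+1/j$, and their total size is at most $j\cdot\mathrm{DEG}^{(j-1)}$. Lemma 3 with $L=j$ distributes them among the children, with at most $j+1$ units each.

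At Level-$(h)$ we have an assignment $p$ with loads at most $\gamma(1+h)$. Since $Q_j$ refines $P_j(p)$, we get $\mathrm{cut}(P_j(p))\le\mathrm{cut}(Q_j)\le4\,\mathrm{cut}(\Pi_j)$. Only nodes that receive a vertex need processing, and each level has at most $n$ of them. □

## 4. FLAT PARTITIONS OF AN ARBITRARY GRAPH G

It remains to solve the flat problem.

**Theorem 4** (cf. [5]). *Given rationals $C\ge1$ and $\lambda>1$, we can find in deterministic polynomial time a $\lambda C$-bounded partition with cut at most $\frac{\lambda}{\lambda-1}(1+\ln n)\,\mathrm{opt}(C)$.*

Among all pseudometrics $x:V\times V\to[0,1]$, find one that minimizes $\sum_{uv\in E}w(uv)\,x(u,v)$ subject to

$$\sum_{v\in V}d(v)\,\big(1-x(z,v)\big)\le C\qquad\text{for all }z\in V. \tag{2}$$

This is a linear program with $O(n^3)$ constraints. Its value is at most $\mathrm{opt}(C)$, because a $C$-bounded partition gives a solution with distance 0 inside parts and distance 1 between parts.

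Define

$$B_r(u)=\{z\in V:x(u,z)\le r\},\qquad J_r(u,v)=\frac{|B_r(u)\,\triangle\,B_r(v)|}{|B_r(u)\cup B_r(v)|},\qquad F(r)=\sum_{uv\in E}w(uv)\,J_r(u,v).$$

We show that $F(r)$ is small on average, and that balls of radius $r$ give a partition with cut at most $F(r)$.

**Lemma 4.** *For all $u,v\in V$ we have $\int_0^1J_r(u,v)\,dr\le(1+\ln n)\,x(u,v)$.*

PROOF. List the vertices as $z_1,\dots,z_n$ in nondecreasing order of $\min\{x(u,z),x(v,z)\}$. The vertex $z_i$ lies in $B_r(u)\triangle B_r(v)$ for $r$ in an interval of length $|x(u,z_i)-x(v,z_i)|\le x(u,v)$. For such $r$ the union of the two balls contains $z_1,\dots,z_i$, so $z_i$ contributes at most $1/i$ to $J_r(u,v)$. The integral is therefore at most $x(u,v)\sum_{i=1}^n1/i$. □

**Lemma 5.** *For any $r\ge0$, we can find in polynomial time a partition with cut at most $F(r)$, each part of which lies in a ball of radius $r$.*

PROOF. Let $U$ be the set of vertices not yet in a part, initially $V$. For each $z\in V$ define two sums over the edges $uv$ of $G[U]$:

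- $\mathrm{out}(z)$ sums $w(uv)$ over the edges with exactly one end in $B_r(z)$;
- $\mathrm{pay}(z)$ sums $w(uv)J_r(u,v)$ over the edges with at least one end in $B_r(z)$.

An edge $uv$ is counted in $\mathrm{out}(z)$ when $z\in B_r(u)\triangle B_r(v)$, and in $\mathrm{pay}(z)$ when $z\in B_r(u)\cup B_r(v)$. By the definition of $J_r$,

$$\sum_{z\in V}\mathrm{out}(z)=\sum_{z\in V}\mathrm{pay}(z).$$

A ball that misses $U$ contributes zero to both sides. So, while $U$ is nonempty, some ball $B_r(z)$ meets $U$ and has $\mathrm{out}(z)\le\mathrm{pay}(z)$. Make $B_r(z)\cap U$ a new part, delete it from $U$, and repeat.

The final cut is the sum of the chosen values $\mathrm{out}(z)$. Each edge is counted in at most one chosen value $\mathrm{pay}(z)$, since it then leaves $G[U]$. Hence the cut is at most $F(r)$. □

PROOF OF THEOREM 4. Put $\delta=1-1/\lambda$, and choose $r\in[0,\delta]$ minimizing $F(r)$. It suffices to try the values $x(u,v)\le\delta$, which include 0, because balls change only at these radii. By Lemma 4,

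$$\delta F(r)\le\int_0^1F(t)\,dt\le(1+\ln n)\,\mathrm{opt}(C).$$

Every $v\in B_r(z)$ has $1-x(z,v)\ge1/\lambda$, so (2) gives $d(B_r(z))\le\lambda C$. Lemma 5 now yields the required partition. □

PROOF OF THEOREM 1. Put $\gamma=1+\epsilon$ and $\lambda=\gamma(1+1/h)$. Then $\lambda-1\ge\max\{\epsilon,1/h\}$, so $\frac{\lambda}{\lambda-1}\le1+\min\{h,1/\epsilon\}$. For each $j$, apply Theorem 4 with $C=\mathrm{CP}^{(j)}$ to obtain $\Pi_j$. Theorem 3 gives an assignment $p$ with loads at most $(1+\epsilon)(1+h)$ and with $\mathrm{cut}(P_j(p))\le\alpha\cdot\mathrm{opt}(\mathrm{CP}^{(j)})$ for every $j$. Lemma 1 bounds its cost. □

## 5. AN ABSOLUTE CONSTANT

For Theorem 2 we change only the flat solver. We use the cut form of Räcke's theorem; see also [15, Sections 15.2–15.3].

**Theorem 5** ([13]). *There is an absolute constant $K$ with the following property. Given $G$ with $n\ge2$, one can compute in deterministic polynomial time edge-weighted trees $T_1,\dots,T_q$, each having $V$ among its nodes, and multipliers $\mu_i\ge0$ summing to 1. If $t_i(S)$ is the minimum weight of an edge set separating $S$ from $V\setminus S$ in $T_i$, then for every $S\subseteq V$,*

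$$w(S,V\setminus S)\le t_i(S)\ \text{ for all } i,\qquad \sum_i\mu_i\,t_i(S)\le K\log n\cdot w(S,V\setminus S).$$

PROOF OF THEOREM 2. Fix $C\ge1$. Give each $v\in V$ the rounded demand $d'(v)=\lfloor hn\,d(v)/C\rfloor$, and give all other tree nodes demand 0. Call an edge set of $T_i$ *valid* if deleting it leaves components of rounded demand at most $hn$. Such components have true demand at most $(hn+n)\,C/(hn)=(1+1/h)C$.

A lightest valid set is found by the knapsack recursion for trees [12]. Root the tree. For $0\le s\le hn$, let $f_a(s)$ be the least weight of a valid set in the subtree of $a$ that leaves $a$ in a component of rounded demand $s$. Start from $a$ alone, with $f_a(d'(a))=0$ and all other values infinite. Attach the children one at a time. A child $b$, joined by an edge of weight $\omega$, replaces $f_a$ by

$$s\mapsto\min\Big\{f_a(s)+\omega+\min_t f_b(t),\ \ \min_{t\le s}\big(f_a(s-t)+f_b(t)\big)\Big\}.$$

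Let $A$ be the lightest valid set over all the trees, and let $T_m$ be its tree. Let $\Pi$ be the partition of $V$ by the components of $T_m-A$. Each edge of $A$ borders at most two components, so

$$\mathrm{cut}(\Pi)\le\tfrac12\sum_{S\in\Pi}t_m(S)\le\mathrm{weight}(A).$$

Let $\Pi^*$ attain $\mathrm{opt}(C)$. In every $T_i$, the union of minimum separating sets for the parts of $\Pi^*$ is valid. Averaging over the trees gives

$$\mathrm{weight}(A)\le\sum_i\mu_i\sum_{S\in\Pi^*}t_i(S)\le2K\log n\cdot\mathrm{opt}(C).$$

Thus $\Pi$ is $(1+1/h)C$-bounded and has cut at most $2K\log n\cdot\mathrm{opt}(C)$. Compute such a partition for each $C=\mathrm{CP}^{(j)}$. Theorem 3 with $\gamma=1$, followed by Lemma 1, completes the proof. □
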